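# Worst-Case Roughness of a Lipschitz Model Is an Entropy of the Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** The roughness spectrum of Kim and Kratsios averages a model's second differences over the data at dyadic scales. On uniform data, its slope-normalized energy reduces to a Jacobian penalty, which the Lipschitz constant controls. We ask how large this energy can be on an arbitrary data law. For 1-Lipschitz models, the worst case is comparable to one plus the mutual information between a noisy input and its noise. Our upper bound has the optimal factor $1/d$ and an otherwise universal constant. Our lower bound, whose constant depends on the dimension $d$, follows from a sharp quantitative converse to Rademacher's theorem. For every probability measure $\nu$, a single Lipschitz map $\mathbb R^d\to\mathbb R^d$ is far from affine, at every point $x$, on a number of scales above $r$ at least proportional to $\ln(\nu(B(x,r))/r^d)$. As a consequence, the roughness per scale that a Lipschitz map can sustain on a set is comparable to the set's Hausdorff codimension.

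## 1 Introduction

Kim and Kratsios (2026) measure smoothness with finite differences at several radii. Their training penalty, Roughness Source Control (RSC), averages squared second differences divided by the squared radius. Under Lebesgue measure, the sum over all scales is a constant times the Dirichlet energy (their Proposition 4). In that setting, RSC measures the same quantity as a Jacobian penalty. Their experiments nevertheless find that the two penalties behave differently.

The identity uses translation invariance, which data laws lack. Their Proposition 7 bounds the resulting correction when the data have a density in $W^{1,1}$. This excludes empirical laws, manifolds, and fractals, and it gives no lower bound. We therefore ask: *on a given data law, how much roughness does a Lipschitz constraint leave uncontrolled?*

The answer is an entropy. A Lipschitz model can be rough on about as many scales as the number of nats that a noisy input reveals about its noise. No density, doubling, or manifold assumption is needed.

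Our contributions are:

1. We determine the worst-case energy for every data law with finite second moment and every dyadic band, up to factors depending only on $d$ (Sec. 2).
2. We bound the energy of each model by a Jacobian term plus an entropy term, with optimal dependence on $d$ (Sec. 2, App. C.1).
3. We construct Lipschitz maps with the optimal order of non-affine scales at every point (Sec. 3, Apps. C.2 and C.3). Earlier converses to Rademacher's theorem for arbitrary measures and sets give no such count (App. A).
4. We express information dimension and Hausdorff dimension through worst-case roughness (Sec. 3).

## 2 Roughness Energy under an Arbitrary Data Law

Write $\Delta_h^2g(x)=g(x+2h)-2g(x+h)+g(x)$ and $r_j=r_02^{-j}$. Throughout, $X\sim\mu$ takes values in $\mathbb R^d$ and has finite second moment. The vectors $\gamma,\gamma'$ are standard Gaussians, independent of each other and of $X$.

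**Definition 1 (Roughness energy).** Let $u$ be uniform on $S^{d-1}$, and let $\xi$ be independent and log-uniform on $[2^{-1/2},2^{1/2}]$. For a scalar or vector response $g$, define
$$
e_J(g;x)=\sum_{j=0}^J r_j^{-2}\,\mathbb E\,|\Delta^2_{r_j\xi u}g(x)|^2,\qquad \mathcal E_J(g;\mu)=\int e_J(g;x)\,d\mu(x).
$$
Let $\mathcal W_J(\mu)$ be the supremum of $\mathcal E_J(g;\mu)$ over 1-Lipschitz $g:\mathbb R^d\to\mathbb R$.

Thus $\mathcal E_J$ is the squared aggregate of Kim and Kratsios at $m=2$, $s=1$, $p=q=2$. The average $\mathcal E_J/(J+1)$ is the isotropic, jittered form of RSC. For $L$-Lipschitz $g$, the triangle inequality gives
$$
|e_J(g;x)^{1/2}-e_J(g;y)^{1/2}|\le 5L|x-y|/r_J. \tag{1}
$$

**Definition 2 (Noise information).** Let $\mathsf h$ denote differential entropy and put $\tilde X=X+(r_J/d)\gamma'$. Define
$$
\mathcal I_J(\mu)=\mathsf h\big(\tilde X+r_0\gamma/\sqrt d\big)-\mathsf h(\tilde X).
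$$

This is the mutual information between $\gamma$ and the noisy input $\tilde X+r_0\gamma/\sqrt d$. The noise has length about $r_0$, and the blur by $\gamma'$ removes structure below the measured band. Let $\mathsf H_j$ be the Shannon entropy of the cell containing $X$ in the grid of side $r_j/d$. Appendix C.4 shows that
$$
\mathcal I_J(\mu)=Jd\ln2-(\mathsf H_J-\mathsf H_0)+O_d(1). \tag{2}
$$

**Theorem 1 (Worst-case roughness is an entropy).** There are a universal constant $C$ and a constant $c_d>0$ depending only on $d$ such that, for all $\mu$, $r_0$, and $J\ge0$,
$$
c_d\big(1+\mathcal I_J(\mu)\big)\le\mathcal W_J(\mu)\le\frac Cd\big(1+\mathcal I_J(\mu)\big).
$$
The supremum $\mathcal W_J$ is unchanged if $g$ is restricted to 1-Lipschitz ReLU networks.

**Comparison with a Jacobian penalty.** The upper bound comes from an estimate for each individual model.

**Theorem 2 (Jacobian and entropy control).** Let $g:\mathbb R^d\to\mathbb R$ be $L$-Lipschitz. For any $\sigma>0$, let $\tilde\mu$ be the law of $\tilde X=X+\sigma\gamma'$. With a universal constant $C$,
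$$
\mathcal E_\infty(g;\tilde\mu)\le\frac Cd\Big(\mathbb E|\nabla g(\tilde X)|^2+L^2\big[\mathsf h(\tilde X+r_0\gamma/\sqrt d)-\mathsf h(\tilde X)\big]\Big).
$$

**Remark 1 (The factor $1/d$ is optimal).** Let $r_0=1$, let $\mu$ be standard Gaussian on a subspace of codimension $k\ge1$, and let $P$ project onto its orthogonal complement. Then $\mathcal I_J=kJ\ln2+O_d(1)$. The function $g(x)=\frac15|Px|\cos(\pi\log_2|Px|)$ is 1-Lipschitz, and $\Delta_h^2g(x)=-4g(h)$ on the subspace. Each scale therefore contributes at least $4k/(25d)$.

## 3 Worst-Case Models and Dimension

Take $r_0=1$ in this section. Call an index $j\ge0$ *$c$-rough* for $G$ at $x$ if some $h$ with $2^{-j-1/2}\le|h|<2^{-j+1/2}$ satisfies $|\Delta_h^2G(x)|\ge c|h|$. The lower bound in Theorem 1 follows from a pointwise statement.

**Theorem 3 (Quantitative converse to Rademacher's theorem).** Let $\nu$ be a Borel measure on $\mathbb R^d$ that gives mass at most one to each unit ball. There is a 1-Lipschitz map $G:\mathbb R^d\to\mathbb R^d$ such that, for every $x$ and every $J\ge0$, the number of $c_d$-rough indices $j\le J$ at $x$ and the energy $e_J(G;x)$ are both at least
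$$
c_d\ln\big(2^{Jd}\,\nu(B(x,2^{-J}))\big)-1.
$$

For example, let $\nu$ be uniform on a small open set $U$. Then $G$ has at least a constant times $\ln(1/|U|)$ rough scales at every point of $U$. For $U$ in the unit ball, Theorem 1 shows that this order cannot be improved.

**How the Lipschitz budget is reused.** Each added oscillation consumes part of the slack $\Gamma=I-DG^\top DG$. Wherever the density of $\nu$ rises by a large constant factor, it does so on a set of small relative volume, and we contract $G$ on that set. We cannot choose the direction of this contraction, and it may halve the slack in all other directions. It does double $\det\Gamma$, provided we work in ellipsoids adapted to $\Gamma$. Since $\det\Gamma\le1$, a fixed fraction of the steps must add oscillations instead.

**Corollary 1 (Information dimension).** If $D=\lim_J\mathsf H_J/(J\ln2)$ exists, every limit point of $\mathcal W_J(\mu)/J$ lies between $c_d(d-D)$ and $C(d-D)/d$. For compactly supported $\mu$, the sequence $\mathcal W_J(\mu)$ is bounded if and only if $\mu$ has a density with $\int\rho\ln\rho<\infty$.

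**Corollary 2 (Hausdorff codimension).** For nonempty $E\subset\mathbb R^d$, define
$$
\beta(E)=\sup_G\ \inf_{x\in E}\ \limsup_{J\to\infty}\frac{e_J(G;x)}J,
$$
where $G$ ranges over 1-Lipschitz maps $\mathbb R^d\to\mathbb R^d$. With $C$ universal,
$$
c_d\,(d-\dim_HE)\le\beta(E)\le C\,(d-\dim_HE).
$$

## 4 Discussion and Conclusion

A Lipschitz bound controls the roughness energy over arbitrarily many scales exactly when the noise information stays bounded. On data of information dimension below $d$, the worst-case RSC penalty stays bounded away from zero as the band grows.

These results concern worst-case models and do not show that training produces such models. The constant $c_d$ from our construction is very small in high dimension, and we do not determine its correct order. We treat isotropic, jittered probes. The lower bounds extend to any jittered mixture with an isotropic component, at the cost of that component's weight.

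## Appendix A. Extended related work

**Quantitative differentiation.** Dorronsoro (1985) proved a Carleson estimate for affine approximation of Lipschitz functions. Combined with the John–Nirenberg inequality, it gives entropy upper bounds with dimension-dependent constants. Theorem 2 obtains the optimal dependence on $d$ for arbitrary data laws. Its use of Taylor polynomials of heat evolutes follows Hytönen and Naor (2019), who work with Lebesgue measure.

**Converses to Rademacher's theorem.** Alberti and Marchese (2016) and De Philippis and Rindler (2016) together show that every singular measure admits a Lipschitz function that is non-differentiable almost everywhere. The converse for null sets is due to Alberti, Csörnyei, and Preiss (2010) in the plane, and was announced by Csörnyei and Jones in all dimensions; see Preiss and Speight (2015). These statements do not count rough scales, and they say nothing about absolutely continuous laws or finite bands.

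Theorem 3 implies the converse for null sets, because every null set admits a finite measure with infinite density at each of its points. We claim no novelty for that qualitative consequence. By Preiss and Speight (2015), it also shows that the target dimension in Theorem 3 cannot be lowered. Merlo (2026) studies a different quantitative converse, the WALA conjecture, which relates Carleson bounds for affine approximation to uniform rectifiability.

**Sources of the methods.** Lemma 1 combines Perron's method, the Aleksandrov volume argument, and the preservation of semiconcavity by convex envelopes (Kirchheim and Kristensen, 2001). Convex analysis also enters the recent solution of a related Lipschitz mapping problem by Gáspár (2026). Our main new step is Lemma 3. It draws on Nash's (1954) corrugations of short maps, slowly varying metrics (Hörmander, 1979), and the log-determinant barrier with its local norms (Nesterov and Nemirovskii, 1994). Inequality (8) is a classical case of the entropy-gain bound of Buscemi, Das, and Wilde (2016).

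## Appendix B. Supporting theoretical results

### B.1 Expanding fields on small sets

Matrix norms $\|\cdot\|$ are operator norms, and $|\cdot|_F$ is the Frobenius norm.

**Lemma 1 (A potential with saturated Hessian).** Let $0<\eta\le1$, and let $E\subset\mathbb T^d$ be open with $|E|<(\eta/2)^d$. There is $\psi\in C^{1,1}(\mathbb T^d)$ such that $|\nabla\psi|\le\eta\sqrt d$, $-\eta I\preceq\nabla^2\psi\preceq I$ almost everywhere, and $\lambda_{\max}(\nabla^2\psi)=1$ almost everywhere on $E$.

*Proof.* Let $\mathcal K$ consist of the periodic $C^{1,1}$ functions $\psi\le0$ that satisfy $-\eta I\preceq\nabla^2\psi\preceq I$ and
$$
\det(\eta I+\nabla^2\psi)=0\quad\text{a.e. on }\{\psi<0\}\setminus E.
$$
This class contains $0$. Along each line in the $i$-th coordinate direction, $\partial_i\psi$ is periodic, has a zero, and has slope at least $-\eta$. Hence $|\partial_i\psi|\le\eta$.

The determinant is a null Lagrangian, so
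$$
\int_{\mathbb T^d}\det(\eta I+\nabla^2\psi)=\eta^d>2^d|E|.
$$
The integrand is at most $2^d$, so every member of $\mathcal K$ vanishes somewhere. Arzelà–Ascoli and weak-$*$ continuity of Jacobian determinants now make $\mathcal K$ compact in $C^1$. Choose $\psi\in\mathcal K$ with the least integral.

Suppose that $\psi$ is twice differentiable at $x_0\in E$ with $\nabla^2\psi(x_0)\prec I$. For a small ball $B\subset E$ around $x_0$ and small $a>0$, the paraboloid
$$
p(x)=\psi(x_0)+\nabla\psi(x_0)\cdot(x-x_0)+\tfrac12|x-x_0|^2-a
$$
exceeds $\psi$ on $\partial B$. Replace $\psi$ by $\min(\psi,p)$ in $B$ and extend periodically. The result $\psi_1$ has a smaller integral, and $\psi_1-|x|^2/2$ is concave. Put
$$
\psi_2(x)=\inf\sum_i\lambda_i\Big(\psi_1(x+y_i)+\tfrac\eta2|y_i|^2\Big),
$$
where the infimum is over finite convex combinations with $\sum_i\lambda_iy_i=0$.

Then $\psi_2\le\psi_1$ is periodic, and $\psi_2-|x|^2/2$ is concave as an infimum of concave functions. Also, $\psi_2+\eta|x|^2/2$ is the convex envelope of $\psi_1+\eta|x|^2/2$. An envelope has zero Hessian determinant almost everywhere off its contact set. At contact points outside $E$ we have $\psi_2=\psi$, and the two Hessians agree almost everywhere on that set. Thus $\psi_2\in\mathcal K$, contradicting minimality. $\square$

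Fix a smooth cutoff $0\le\chi\le1$ that equals one on $B(0,20)$, is compactly supported in $B(0,30)$, and has $|\nabla\chi|\le1$.

**Lemma 2 (Localized expanding field).** For each $\eta>0$, there are $\theta,C>0$ depending only on $(d,\eta)$ with the following property. If $U\subset\mathbb R^d$ is open and $|U\cap B(0,40)|\le\theta$, there is a Lipschitz field $w$, compactly supported in $B(0,30)$, such that:

1. $|w|\le\eta$, and $Dw$ is almost everywhere within $\eta$ of a symmetric matrix $S$ with $0\preceq S\preceq I$;
2. $w$ is smooth on $U$, with $|D^2w(y)|\le C/\min\{1,\operatorname{dist}(y,U^c)\}$;
3. $\operatorname{tr}Dw\ge3/4$ on $U\cap B(0,20)$.

*Proof.* Apply Lemma 1 with a small parameter $\eta_0$ to $U_0=U\cap B(0,40)$, rescaled to a torus of side $100$. This is possible when $\theta$ is small. The field $v=\nabla\psi$ satisfies $|v|=O_d(\eta_0)$, and $\operatorname{tr}Dv\ge1-d\eta_0$ almost everywhere on $U_0$.

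Take a Whitney partition of unity $\{\zeta_k\}$ on $U_0$ with cube sizes $s_k$. Let $v_k$ be the mollification of $v$ at radius $\eta_0s_k$. Set $\tilde v=\sum_k\zeta_kv_k$ on $U_0$ and $\tilde v=v$ elsewhere. Since $|v_k-v|\le\eta_0s_k$ and $\sum_k\nabla\zeta_k=0$, on $U_0$ we have
$$
D\tilde v=\sum_k\zeta_kDv_k+O_d(\eta_0),\qquad |D^2\tilde v|\le\frac{C_d}{\eta_0\operatorname{dist}(\cdot,U_0^c)}.
$$
The sum is an average of values of $Dv$ in $U_0$. Moreover, $|\tilde v-v|\le C_d\eta_0\operatorname{dist}(\cdot,U_0^c)$. Hence $\tilde v$ is Lipschitz, with $D\tilde v=Dv$ almost everywhere off $U_0$. Take $w=\chi\tilde v$ and choose $\eta_0$ sufficiently small. $\square$

### B.2 One refinement step

For a $d\times d$ matrix $V$, put $\Gamma_V=I-V^\top V$. When $\|V\|<1$, put $A=\Gamma_V^{1/2}$ and
$$
\|W\|_V=\|WA^{-1}\|+\|A^{-1}V^\top WA^{-1}\|\ \ge\ \|W\|.
$$
Direct expansion gives
$$
A^{-1}\Gamma_{V+W}A^{-1}=I-2\operatorname{sym}(A^{-1}V^\top WA^{-1})-(WA^{-1})^\top WA^{-1}. \tag{3}
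$$
If $\Gamma_{V'}\succeq\frac12\Gamma_V$, then $\|A\,\Gamma_{V'}^{-1/2}\|\le\sqrt2$. Writing $V'=V+(V'-V)$ gives
$$
\|W\|_{V'}\le2\big(1+\|V'-V\|_V\big)\|W\|_V. \tag{4}
$$

Consider a 1-Lipschitz map $G:\mathbb R^d\to\mathbb R^d$, an open set $\Omega$ on which $G$ is $C^1$ with $\|DG\|<1$, and a function $\ell:\Omega\to(0,1]$, extended by zero. For $x\in\Omega$, write $V(x)=DG(x)$, with the corresponding $\Gamma(x)$ and $A(x)$, and put
$$
|v|_x=\frac{|A(x)v|}{\ell(x)},\qquad B_x(t)=\{y:|y-x|_x<t\}.
$$
Fix $\varepsilon\le10^{-4}$. We call $(G,\Omega,\ell)$ a *state with bound $m$* if the following hold for every $x\in\Omega$.

- **(S1)** $B_x(100)\subset\Omega$, and every $y\in B_x(100)$ satisfies $\|V(y)-V(x)\|_{V(x)}\le\varepsilon|y-x|_x$ and $\frac12\le\ell(y)/\ell(x)\le2$.
- **(S2)** $\nu(B_x(100))\le m|B_x(1)|$.

**Lemma 3 (Refinement).** There are positive constants $\varepsilon,c_0,c_1,C_1$ depending only on $d$, with $100c_0\le c_1\le1$, such that every state with bound $m$ has a successor $(G',\Omega',\ell')$ with bound $C_1m$ and the following properties.

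- **(a)** $\Omega'\subset\Omega$, $\ell'\le c_0\ell$, and $|G'-G|\le\ell$.
- **(b)** $\Gamma'\succeq\frac12\Gamma$ on $\Omega'$.
- **(c)** If $\ell'(x)<r\le\ell(x)$, then $\nu(B(x,r))\le C_1mr^d/\det A(x)$.
- **(d)** At every $x\in\Omega'$, either $\det\Gamma'(x)\ge2\det\Gamma(x)$, or some $h$ with $|h|\le\ell(x)/2$ satisfies $|\Delta_h^2G'(x)|\ge c_1\ell(x)$.

The constants do not depend on the condition number of $\Gamma$, which can grow exponentially along the iteration.

## Appendix C. Proofs

### C.1 Theorem 2 on Jacobian and entropy control

Write $P_tf(x)=\mathbb Ef(x+\sqrt t\gamma)$, $g_t=P_tg$, and $q_t=\operatorname{tr}\nabla^2g_t$. Let $\rho_t$ be the density of $\tilde X+\sqrt t\gamma$, with entropy $\mathsf h(t)$ and Fisher information $\mathsf F(t)=\int|\nabla\rho_t|^2/\rho_t$. De Bruijn's identity states that $\mathsf h'=\mathsf F/2$, and $\mathsf F$ is nonincreasing (Stam, 1959). Put
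$$
T=4r_0^2/d,\qquad S=\mathbb E|\nabla g(\tilde X)|^2+L^2\big(\mathsf h(4T)-\mathsf h(0)\big).
$$
Concavity gives $\mathsf h(4T)-\mathsf h(0)\le16(\mathsf h(r_0^2/d)-\mathsf h(0))$. It therefore suffices to prove $\mathcal E_\infty\le CS/d$.

We first pass to Gaussian steps. Let $\Phi(r)=\mathbb E|\Delta^2_{ru}g(\tilde X)|^2$. The jitter law gives $\mathcal E_\infty\le\frac2{\ln2}\int_0^{\sqrt2r_0}\Phi(r)r^{-3}dr$. A change of variables gives
$$
\int_0^T\mathbb E\,\Phi(\sqrt t|\gamma|)\,\frac{dt}{t^2}=2\int_0^\infty\Phi(r)\,\mathbb E\big[|\gamma|^2\mathbf 1_{|\gamma|^2\ge r^2/T}\big]\frac{dr}{r^3}.
$$
For $r\le\sqrt2r_0$, the last expectation is at least $d/2$. Hence
$$
\mathcal E_\infty(g;\tilde\mu)\le\frac3d\int_0^T\mathbb E|\Delta^2_{\sqrt t\gamma}g(\tilde X)|^2\,\frac{dt}{t^2}. \tag{5}
$$

Next we evolve the model and the data together. Put $K(s)=\int|\nabla^2g_s|_F^2\rho_s$ and $D(s)=\int q_s^2\rho_s$. For $s>0$, the derivatives of $g_s$ are bounded and those of $\rho_s$ are integrable. Integration by parts gives
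$$
\frac d{ds}\int|\nabla g_s|^2\rho_s=-K-2\int\nabla g_s^\top\nabla^2g_s\nabla\rho_s\le-\tfrac12K+2L^2\mathsf F,
$$
$$
D=K+\int\nabla g_s^\top\nabla^2g_s\nabla\rho_s-\int q_s\nabla g_s\cdot\nabla\rho_s\le K+L\sqrt{K\mathsf F}+L\sqrt{D\mathsf F}.
$$
The second estimate implies $D\le3K+2L^2\mathsf F$. By Jensen's inequality, $\int|\nabla g_s|^2\rho_s\le\int|\nabla g|^2\rho_{2s}$, and the right side tends to $\mathbb E|\nabla g(\tilde X)|^2$ as $s\to0$. Integrating the first estimate yields
$$
\int_0^{4T}(K+D+L^2\mathsf F)\,ds\le CS. \tag{6}
$$

Define $R_t=g(x+\sqrt t\gamma)-g_t(x)-\sqrt t\,\gamma\cdot\nabla g_t(x)$. Then
$$
\Delta^2_{\sqrt t\gamma}g=R_{4t}-2R_t+(g_{4t}-2g_t+g)+2\sqrt t\,\gamma\cdot\nabla(g_{4t}-g_t). \tag{7}
$$

To bound $R_t$, let $\phi(s)=P_{t-s}(g_s^2)(x)$. Its derivatives are $\phi'=-P_{t-s}|\nabla g_s|^2$ and $\phi''=P_{t-s}|\nabla^2g_s|_F^2$. Thus
$$
\mathbb E_\gamma R_t^2=\phi(0)-\phi(t)+t\phi'(t)=\int_0^ts\,P_{t-s}|\nabla^2g_s|_F^2(x)\,ds.
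$$
Averaging over $x\sim\rho_0$ produces the weight $\rho_{t-s}$, which we must exchange for $\rho_s$. For $v>s$ and $w=(v-s)/2$, Jensen's inequality gives
$$
\mathsf h(s+w)=-\int\rho_sP_w\ln\rho_{s+w}\ge-\int\rho_s\ln\rho_v.
$$
Consequently,
$$
\int(\sqrt{\rho_s}-\sqrt{\rho_v})^2\le D_{\mathrm{KL}}(\rho_s\Vert\rho_v)\le\mathsf h(v)-\mathsf h(s). \tag{8}
$$
Bessel's inequality gives $s|\nabla^2g_s|_F^2\le L^2$. Using $\rho_{t-s}\le2\rho_s+2(\sqrt{\rho_{t-s}}-\sqrt{\rho_s})^2$, we obtain
$$
\mathbb ER_t^2\le2\int_0^t\big(sK(s)+L^2|\mathsf h(t-s)-\mathsf h(s)|\big)\,ds\le2\int_0^ts\,(K+L^2\mathsf F)\,ds.
$$
The last step uses $\int_0^t|\mathsf h(t-s)-\mathsf h(s)|\,ds\le2\int_0^t(\mathsf h(t)-\mathsf h(s))\,ds=\int_0^ts\mathsf F(s)\,ds$. Fubini's theorem and (6) now give $\int_0^{4T}t^{-2}\,\mathbb ER_t^2\,dt\le CS$.

For the last two terms of (7), use $\partial_sg_s=q_s/2$ and $q_s=P_{s/2}q_{s/2}$. Jensen's and Bessel's inequalities give
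$$
\int q_s^2\rho_0\le D(s/2),\qquad\int|\nabla q_s|^2\rho_0\le\frac2sD(s/2).
$$
The sum of these two terms therefore has $L^2$ norm at most $2\int_0^{4t}\sqrt{D(s/2)}\,ds$. Hardy's inequality and (6) bound its contribution to the integral in (5) by $CS$. $\square$

### C.2 Lemma 3 on refinement

By (S1) and (3), every $y\in B_x(100)$ satisfies
$$
0.98\,|A(x)v|\le|A(y)v|\le1.02\,|A(x)v|. \tag{9}
$$
Thus $|\cdot|_y$ and $|\cdot|_x$ agree within a factor of $3$. They agree within a factor of $9$ whenever $B_x(100)$ and $B_y(100)$ meet.

**Cover and constants.** Choose a maximal disjoint family of ellipsoids $B_{x_i}(1)$. The ellipsoids $B_{x_i}(10)$ cover $\Omega$. Volume comparison shows that each $B_x(40)$ meets at most $N=N(d)$ of the $B_{x_i}(40)$. We can therefore assign colors $n_i\in\{1,\dots,N\}$ so that distinct intersecting ellipsoids $B_{x_i}(40)$ have different colors. A subscript $i$ on $V,A,\Gamma,\ell$ denotes evaluation at $x_i$, and we use the coordinates $y_i(x)=A_i(x-x_i)/\ell_i$.

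Set
$$
M=d\,2^{d+2},\qquad\kappa=(200NM)^{-2}.
$$
We will choose, in order, a large $\Lambda$, small $\eta\le\sqrt\kappa$ and $\varepsilon$, a large $K\ge1$, and a small $c_0$. All depend only on $d$. Constants denoted by $C$ do not depend on $c_0$.

**The new active set.** Let $\Omega'$ be the union of all $B_x(t)$ with $x\in\Omega$, $0<t\le1$, and $\nu(B_x(t))>Km|B_x(t)|$. If such an ellipsoid meets $B_{x_i}(40)$, it lies in $B_{x_i}(58)$, has $|\cdot|_{x_i}$-diameter at most $18t$, and has volume at least $(t/9)^d|B_{x_i}(1)|$. Apply the weak $(1,1)$ maximal inequality, in the coordinates $y_i$, to $\nu$ restricted to $B_{x_i}(100)$. By (S2),
$$
|y_i(\Omega')\cap B(0,40)|\le C_d/K.
$$
We choose $K$ so that this is at most the constant $\theta$ of Lemma 2.

For $x\in\Omega$, put
$$
\delta(x)=\min\Big\{1,\inf_{z\notin\Omega'}|z-x|_x\Big\},\qquad\ell'=c_0\delta\ell.
$$
Then, for $t>0$,
$$
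\nu(B_x(t))\le Km|B_x(t)|\qquad\text{whenever }\delta(x)\le t\le1. \tag{10}
$$
For $t>\delta(x)$, this holds because $B_x(t)\not\subset\Omega'$. The case $t=\delta(x)<1$ follows by a limit, and $t=1$ follows from (S2).

If $\ell'(x)<r\le\ell(x)$, take $t=\max\{r/\ell(x),\delta(x)\}\le r/(c_0\ell(x))$. Since $B(x,r)\subset B_x(t)$, (10) proves (c).

**The perturbation.** Define $G'=G+\sum_iF_i$, where $F_i(x)=\ell_iL_iw_i(y_i(x))$. There are two types of index.

- If $\|\Gamma_i\|\le\kappa$, call $i$ *contracting*. Take $L_i=-MV_iA_i$, and take $w_i$ from Lemma 2 with $U=y_i(\Omega')$.
- If $\lambda_i=\|\Gamma_i\|>\kappa$, call $i$ *oscillating*. The singular value decomposition gives unit vectors $a_i,b_i$ with $\Gamma_ib_i=\lambda_ib_i$ and $V_i^\top a_i=\sqrt{1-\lambda_i}\,b_i$. With $\omega_i=\Lambda^{n_i}$, take
$$
L_i=\kappa\,a_ib_i^\top,\qquad w_i(y)=\omega_i^{-1}\chi(y)\cos(\omega_i\,b_i\cdot y)\,b_i.
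$$

In both cases $\|L_i\|\le M\sqrt\kappa$ and $|w_i|\le1$. Hence $|G'-G|\le2NM\sqrt\kappa\,\ell\le\ell$, which completes (a). Also, $DF_i=L_iH_iA_i$, where $H_i=Dw_i\circ y_i$ satisfies $\|H_i\|\le2$.

**The new slack.** Fix $x\in B_{x_i}(40)$, and abbreviate $V=V(x)$ and $A=A(x)$. By (9), $T_i=A_iA^{-1}$ and its inverse have norm at most $2$. Put
$$
Z_i=A_i^{-1}V^\top L_i=A_i^{-1}V_i^\top L_i+\big((V-V_i)A_i^{-1}\big)^\top L_i.
$$
By (S1), the second term has norm at most $M\sqrt\kappa$. The first equals $-M(I-\Gamma_i)$ for a contracting index, and has norm at most $\sqrt\kappa$ for an oscillating index. Thus $Z_i$ is within $2M\sqrt\kappa$ of $-MI$ or of $0$, respectively.

The sum $W=\sum_iDF_i(x)$ has at most $N$ nonzero terms, and
$$
WA^{-1}=\sum_iL_iH_iT_i,\qquad A^{-1}V^\top WA^{-1}=\sum_iT_i^\top Z_iH_iT_i.
$$
For contracting $i$, let $0\preceq S_i\preceq I$ be within $\eta$ of $H_i(x)$. Identity (3) gives
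$$
A^{-1}\Gamma_{V+W}A^{-1}=I+2M\sum_{i\text{ contracting}}T_i^\top S_iT_i+\mathrm{Err}, \tag{11}
$$
where
$$
\|\mathrm{Err}\|\le8NM(4\sqrt\kappa+\eta)+16N^2M^2\kappa\le\tfrac12.
$$
This holds almost everywhere in $\Omega$, and everywhere in $\Omega'$, where the $F_i$ are smooth. It proves (b) and gives $\|V+W\|<1$.

The same calculation applies to any finite subfamily of the $F_i$. Each finite partial sum is therefore 1-Lipschitz on $\mathbb R^d$, and so is the pointwise limit $G'$.

**The alternative in (d).** Let $x\in\Omega'$, and choose $i$ with $x\in B_{x_i}(10)$.

Suppose that $i$ is contracting. Then $\operatorname{tr}S_i\ge\frac34-d\eta\ge\frac12$, so $\|T_i^\top S_iT_i\|\ge1/(8d)$. The matrix in (11) has one eigenvalue at least $M/(4d)=2^d$, and all its eigenvalues are at least $\frac12$. Its determinant is at least $2$.

Suppose that $i$ is oscillating, and put $\varrho=\ell_i/\omega_i$. Choose $s\in[\pi/2,3\pi/2]$ with $|\cos(\omega_ib_i\cdot y_i(x)+s)|=1$, and let $h=s\varrho\,b_i/\sqrt{\lambda_i}$. If $\Lambda\ge20/\sqrt\kappa$, then
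$$
|h|\le5\varrho/\sqrt\kappa\le\ell(x)/2,
$$
and the segment $[x,x+2h]$ lies in $B_{x_i}(20)$. Therefore
$$
|\Delta_h^2F_i(x)|=4\kappa\varrho\sin^2(s/2)\ge2\kappa\varrho.
$$
At most $N$ other terms $F_k$ have supports meeting this segment. Each has $\ell_k/\ell_i\in[\frac14,4]$ and $n_k\ne n_i$. Their second differences, and that of $G$, obey the following bounds.

| Term | Estimate used | Bound on the second difference |
|---|---|---|
| $F_k$ oscillating, $n_k>n_i$ | $\lvert F_k\rvert\le\ell_k/\omega_k$ | $16\varrho/\Lambda$ |
| $F_k$ oscillating, $n_k<n_i$ | $\lvert D^2F_k\rvert\le C_d\,\omega_k/\ell_k$ | $100C_d\,\varrho/(\kappa\Lambda)$ |
| $F_k$ contracting | $\lvert F_k\rvert\le\eta\ell_k$ | $16\eta\Lambda^N\varrho$ |
| $G$ | (S1) | $10\varepsilon\varrho/\sqrt\kappa$ |

Choose $\Lambda$, and then $\eta$ and $\varepsilon$, so that these contributions total at most $\kappa\varrho$. Then $|\Delta_h^2G'(x)|\ge\kappa\varrho\ge c_1\ell(x)$, with $c_1=\kappa\Lambda^{-N}/2$.

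**The successor is a state.** Fix $x\in\Omega'$ and write $\delta=\delta(x)$. The estimates above give $\frac12\Gamma\preceq\Gamma'\preceq C\Gamma$ and $\|V'(x)-V(x)\|_{V(x)}\le C$. The new norm therefore satisfies
$$
\frac{|v|_x}{2c_0\delta}\le|v|'_x\le\frac{C|v|_x}{c_0\delta}. \tag{12}
$$
For small $c_0$, this gives $B'_x(100)\subset B_x(\delta/10)\subset\Omega'$.

Let $y\in B'_x(100)$, and consider an index $i$ whose support meets $B_x(\delta/10)$. Then $x\in B_{x_i}(40)$, and $B_x(\delta/10)$ has $|\cdot|_{x_i}$-distance at least $\delta/10$ from the complement of $\Omega'$. Lemma 2, or the explicit formula for an oscillating field, gives $\|H_i(y)-H_i(x)\|\le C|y-x|_x/\delta$. For any matrix $H$,
$$
\|L_iHA_i\|_{V(x)}\le(2\|L_i\|+4\|Z_i\|)\,\|H\|.
$$
Summing over at most $N$ indices and using (S1), (4), and (12), we obtain
$$
\|V'(y)-V'(x)\|_{V'(x)}\le C|y-x|_x/\delta\le2Cc_0|y-x|'_x.
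$$
Choose $c_0\le c_1/100$ small enough that also $2Cc_0\le\varepsilon$.

Next, $\ell'=c_0\min\{\ell,\mathsf d\}$, where $\mathsf d(x)=\inf_{z\notin\Omega'}|A(x)(z-x)|$. Since $|A(x)(y-x)|\le\mathsf d(x)/10$, (9) gives $\mathsf d(y)/\mathsf d(x)\in[\frac12,2]$. The same bounds hold for $\ell$, and hence for $\ell'$. This proves (S1).

Finally, (10) and (12) give
$$
\nu(B'_x(100))\le Km|B_x(\delta)|\le Km(C/c_0)^d\,|B'_x(1)|,
$$
which proves (S2). $\square$

### C.3 Theorem 3 on the number of rough scales

Start from $G_0=0$, $\Omega_0=\mathbb R^d$, and $\ell_0=1$. This is a state with a bound $m_0$ depending only on $d$. Iterate Lemma 3. By (a), $\ell_k\le c_0^k$, and $G_k$ converges uniformly to a 1-Lipschitz map $G$ with
$$
|G-G_{k+1}|\le2c_0\ell_k.
$$

Fix $x$ and $r=2^{-J}$, and choose $k$ with $\ell_{k+1}(x)<r\le\ell_k(x)$. Then $x\in\Omega_k$, and (b) gives $\det A_k(x)\ge2^{-kd/2}$. By (c), there is $C_2=C_2(d)>1$ with
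$$
\nu(B(x,r))\le C_2^{k+1}r^d. \tag{13}
$$

Let $n$ be the number of steps $i<k$ at which $\det\Gamma(x)$ fails to double. By (b),
$$
1\ge\det\Gamma_k(x)\ge2^{k-n}2^{-dn},
$$
so $n\ge k/(d+1)$.

At each of these $n$ steps, (d) provides $h$ with $|h|\le\ell_i(x)/2$ and $|\Delta_h^2G_{i+1}(x)|\ge c_1\ell_i(x)$. The Lipschitz bound forces $|h|\ge c_1\ell_i(x)/2\ge2\ell_{i+1}(x)$. On the stencil, $\ell_i\le2\ell_i(x)$, so
$$
|\Delta_h^2G(x)|\ge(c_1-16c_0)\,\ell_i(x)\ge c_1|h|.
$$
The index $j$ of the shell containing $h$ satisfies $\ell_{i+1}(x)<2^{-j}<\ell_i(x)$. These indices are therefore distinct and lie in $\{0,\dots,J\}$. Together with (13), this proves the count.

The map $h\mapsto\Delta_h^2G(x)$ is 4-Lipschitz. Each rough second difference thus remains at least $c_1|h|/2$ on the ball of radius $c_1|h|/8$ around $h$. The scale-$j$ probe falls in this ball with probability bounded below in terms of $d$. Each rough index consequently contributes at least a dimensional constant to $e_J(G;x)$. $\square$

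### C.4 Theorem 1 on worst-case roughness

Rescale so that $r_0=1$. For the upper bound, take $\sigma=r_J/d$. For 1-Lipschitz $g$, (1) gives
$$
\mathcal E_J(g;\mu)^{1/2}\le\mathcal E_\infty(g;\tilde\mu)^{1/2}+5/\sqrt d,
$$
and Theorem 2 applies.

We next verify (2). Let $Q_j(x)$ be the half-open grid cell of side $2^{-j}/d$ containing $x$, and write $Q=Q_j(X)$. For $Y=X+s\gamma$ with $s\asymp_d2^{-j}$,
$$
\mathsf h(Y)-\mathsf h(s\gamma)=I(X;Y)=\mathsf H_j-\mathsf H(Q\mid Y)+I(X;Y\mid Q).
$$
The Gaussian channel bound gives $I(X;Y\mid Q)=O_d(1)$. The integer offset between $Q_j(X)$ and $Q_j(Y)$ has second moment $O_d(1)$, so $\mathsf H(Q\mid Y)=O_d(1)$. Applying this at $j=0$ and $j=J$ proves (2).

For the lower bound, let $\nu=a_d\sum_Q\mu|_Q/\mu(Q)$, summed over level-zero cells of positive mass. For small $a_d$, Theorem 3 applies. For $\mu$-almost every $x$,
$$
\nu(B(x,2^{-J}))\ge a_d\,\frac{\mu(Q_J(x))}{\mu(Q_0(x))}.
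$$
Integrating Theorem 3 and using (2) gives $\mathcal E_J(G;\mu)\ge c_d\mathcal I_J-C_d$. One coordinate of $G$ carries at least $1/d$ of this energy. In addition, the energies of $\cos x_1$ and $\sin x_1$ sum to at least $\mathbb E|e^{i\xi u_1}-1|^4>0$, independently of $\mu$. A convex combination of these two lower bounds gives $\mathcal W_J\ge c_d(1+\mathcal I_J)$, after decreasing $c_d$.

Finally, consider the functions $\min_i\big(g(x_i)+\max_kv_k\cdot(x-x_i)\big)$, where the $x_i$ form a fine net of a large ball and the $v_k$ form a fine net of $S^{d-1}$. These are 1-Lipschitz ReLU networks, and they approximate any 1-Lipschitz $g$ locally uniformly. Their energies converge by dominated convergence, since $e_J\le8(J+1)$. $\square$

### C.5 Corollaries 1 and 2 on dimension

The first assertion of Corollary 1 follows from Theorem 1 and (2). For the second, let $\rho^{(J)}$ be the density obtained by averaging $\mu$ over level-$J$ cells. Up to an additive constant, $Jd\ln2-\mathsf H_J$ equals $\int\rho^{(J)}\ln\rho^{(J)}$. By convergence of relative entropy along refining partitions, this increases to $\int\rho\ln\rho$, or to $+\infty$ if $\mu$ has no density.

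For the lower bound in Corollary 2, let $\dim_HE<s<d$. For each $n$, cover $E$ by open balls $B(x_{n,i},t_{n,i})$ with dyadic radii at most $2^{-n}$, chosen so that $\sum_{n,i}t_{n,i}^s\le1$. Put $\nu=\sum_{n,i}t_{n,i}^s\delta_{x_{n,i}}$. Every $x\in E$ satisfies $\nu(B(x,2^{-J}))\ge2^{-Js}$ for infinitely many $J$. Theorem 3 gives $\beta(E)\ge c_d(d-s)\ln2$.

For the upper bound, let $0<b<\beta(E)$, and choose $G$ with $\limsup_Je_J(G;x)/J>b$ on $E$. Fix a ball $B$, and put
$$
U_J=\{x\in2B:e_J(G;x)>bJ/2\}.
$$
If this open set is nonempty, let $X$ be uniform on it. Since $\mathsf h(\tilde X)\ge\ln|U_J|$ and $X$ is bounded, $\mathcal I_J\le C_{B,d}-\ln|U_J|$. Summing the upper bound of Theorem 1 over the $d$ coordinates of $G$ gives
$$
|U_J|\le C'_{B,d}\,2^{-cbJ},
$$
with $c>0$ universal.

For large $J$, (1) shows that each $x\in B$ with $e_J(G;x)>bJ$ satisfies $B(x,2^{-J})\subset U_J$. These points can therefore be covered by $O(2^{(d-cb)J})$ balls of radius $2^{1-J}$. Every point of $E\cap B$ is covered for infinitely many $J$. Since $B$ is arbitrary, $\dim_HE\le d-cb$. Letting $b$ increase to $\beta(E)$ completes the proof. $\square$
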